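# Information-Directed Sampling in the Worst Case: Frequentist Regret of a Bayesian Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-Directed Sampling (IDS) chooses actions by trading posterior expected regret against the mutual information between the next observation and the optimal action. Its regret guarantees hold on average over the prior, and worst-case guarantees have been available only for modified algorithms. We determine the worst-case regret of the unmodified algorithm, up to logarithmic factors. For $K$-armed Bernoulli bandits over $T$ rounds, the answer depends on the prior. With Jeffreys' prior it is $\tilde\Theta(\sqrt{KT})$, which is the minimax rate. With the customary uniform prior it is $\tilde\Theta(T^{2/3})$ for every fixed $K\ge3$, which is polynomially worse than Thompson Sampling with the same prior. We further show that, with Gaussian noise and a Gaussian prior, IDS attains the minimax rate in $T$ in every learnable finite-action linear partial monitoring game.

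**Keywords:** Information-Directed Sampling, Minimax Regret, Multi-Armed Bandits, Partial Monitoring, Jeffreys' Prior

## 1 Introduction

Learning to act from partial feedback is a central problem in statistics and machine learning, and many of the most effective policies for it are Bayesian. Thompson Sampling (TS; Thompson, 1933) plays each action with the posterior probability that it is optimal. Information-Directed Sampling (IDS; Russo and Van Roy, 2014, 2018) instead weighs the expected regret of an action against the information it would provide. IDS inherits the information-ratio bounds of TS, outperforms it in many simulations, and solves some problems on which TS fails.

These bounds are averages over the prior, and in practice the prior is often only a default. Consider an operator who routes requests to one of several servers, each of which fails rarely. The operator may well place uniform priors on the success probabilities, without believing that a typical server fails half of the time. An average over that prior says little about the instance at hand.

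For TS this concern was addressed by Agrawal and Goyal (2013), who bounded its regret uniformly over instances. To our knowledge, the corresponding question for IDS has been open since the algorithm was introduced. In this paper we answer it for the two families of problems described next.

### 1.1 Information-Directed Sampling for Bernoulli Bandits

There are $K$ arms with fixed, unknown means $\theta\in[0,1]^K$. In each round $t\in[T]$ the learner plays an arm $A_t$ and observes an independent Bernoulli$(\theta_{A_t})$ reward. Writing $\theta^*=\max_a\theta_a$, the regret is
$$R_T(\theta)=\mathbb E\sum_{t=1}^T(\theta^*-\theta_{A_t}).$$
We study the worst case, $\sup_\theta R_T(\theta)$.

The learner models the means by a random vector $\vartheta$ with independent Beta$(b,b)$ coordinates. We consider the uniform prior, $b=1$, and Jeffreys' prior, $b=1/2$. Let $\mathbb P_t$, $\mathbb E_t$ and $I_t$ denote probability, expectation and mutual information under the posterior at the start of round $t$. Put $A^*=\arg\max_a\vartheta_a$, let $Y_{t,a}$ be the observation that arm $a$ would produce, and define
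$$\Delta_t(a)=\mathbb E_t(\vartheta_{A^*}-\vartheta_a),\qquad g_t(a)=I_t(A^*;Y_{t,a}).$$
Both functions extend linearly to distributions $\pi$ on $[K]$. IDS draws $A_t$ from
$$\pi_t\in\arg\min_\pi\ \frac{\Delta_t(\pi)^2}{g_t(\pi)}.\tag{1}$$
Our results hold for every measurable choice of minimiser.

### 1.2 Partial Monitoring

In a linear partial monitoring game, action $a\in[K]$ has a known feature $x_a\in\mathbb R^d$ and a known matrix $M_a\in\mathbb R^{k\times d}$. Playing $A_t$ earns the unobserved reward $\langle x_{A_t},\theta\rangle$ and reveals $M_{A_t}\theta+\xi_t$, where the $\xi_t\sim N(0,I)$ are independent and $\|\theta\|\le1$. The learner uses the prior $\vartheta\sim N(0,I)$. Regret and IDS are defined as above with these rewards, and ties in the definition of $A^*$ go to the smallest index. We exclude the trivial case in which all $x_a$ are equal.

Call $P\subseteq[K]$ *observable* if $x_i-x_j\in\sum_{a\in P}\operatorname{range}(M_a^\top)$ for all $i,j\in P$. The game is *globally observable* if $[K]$ is observable. It is *locally observable* if, for every $\theta'\in\mathbb R^d$, the set of actions optimal under $\theta'$ is observable. This is equivalent to the usual condition on neighbouring actions, because the directions of a face of a polytope are spanned by its edges.

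Kirschner et al. (2020) show that the minimax regret is $\tilde\Theta(\sqrt T)$ in locally observable games, $\tilde\Theta(T^{2/3})$ in the other globally observable games, and linear in the rest.

### 1.3 Related Literature

Russo and Van Roy (2018) bound the Bayesian regret of IDS in Bernoulli bandits by $\sqrt{KT\log(K)/2}$. They study its regret at a fixed instance only by simulation. More recent analyses include those of Hirling et al. (2025), for two-armed problems with two possible states, and Singhvi et al. (2026), for Bayesian regret in high dimensions.

Worst-case guarantees have been obtained by changing the algorithm. Kirschner and Krause (2018) and Kirschner et al. (2020, 2021) replace $\Delta_t$ by confidence bounds and $g_t$ by a surrogate. Lattimore and György (2021) use mirror descent, Xu and Zeevi (2023) optimise over beliefs in each round, and Neu et al. (2024) tilt the posterior towards optimistic models. The minimax theorem of Lattimore and Szepesvári (2019) turns Bayesian bounds into the existence of a good policy, but does not control IDS run with a given prior.

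For TS with the uniform prior, Agrawal and Goyal (2013) prove an $O(\sqrt{KT\log T})$ worst-case bound. We borrow their device of dividing by the posterior probability that the best arm is not underestimated. Honda and Takemura (2014) show that the optimality of TS can depend on the prior, in Gaussian bandits with unknown variances. Grant and Leslie (2021) observe that (1) ignores the overall magnitude of the information gains, so that IDS can keep paying for nearly worthless observations. Our lower bound exploits this insensitivity to scale.

### 1.4 Motivations and Contributions

The policy (1) needs no tuning parameter, confidence set or knowledge of the horizon, so it is useful to know whether the modifications above are necessary. Our contributions are as follows.

- We show that IDS with Jeffreys' prior has worst-case regret $\tilde O(\sqrt{KT})$ in Bernoulli bandits. The main step is a one-round inequality for IDS that has no polynomial dependence on $K$.
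- We show that with the uniform prior the worst-case regret is $\tilde\Theta(T^{2/3})$ for each fixed $K\ge3$. Thus IDS is polynomially worse than TS, although its information ratio is no larger at any posterior.
- We show that IDS attains the minimax rate, up to logarithmic factors, in every globally observable game of Section 1.2.

Section 2 gives the Bernoulli upper bounds, Section 3 the lower bound, and Section 4 the result on partial monitoring. Throughout, $\ell=\log T$, and $c,C>0$ denote constants that may change from line to line. They are absolute in the Bernoulli setting and may depend on the game in the partial monitoring setting.

## 2 Worst-Case Regret in Bernoulli Bandits

Our first result holds at every horizon and uniformly over instances.

**Theorem 1.** *For all $T\ge K\ge2$ and $\theta\in[0,1]^K$, the regret of IDS satisfies*
$$R_T(\theta)\le\begin{cases}C\sqrt{KT}\,\log^6T&\text{under Jeffreys' prior},\\ CK^{1/3}T^{2/3}\log^6T&\text{under the uniform prior}.\end{cases}$$

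Up to logarithmic factors, the first bound matches the $\Omega(\sqrt{KT})$ lower bound that applies to all policies (Auer et al., 2002).

The usual analysis of IDS bounds the total information gain by the entropy of $A^*$. That step requires $\theta$ to be drawn from the prior, so it is unavailable here. We show instead that IDS cannot keep playing well-estimated arms while any single arm promises a substantial improvement on them.

### 2.1 Preliminaries

When the round is fixed we drop its index. Write $\pi$ for the IDS distribution and
$$D=\Delta(\pi),\qquad \alpha_a=\mathbb P_t(A^*=a),\qquad \psi(a)=g(a)/\Delta(a).$$
In all our models $\Delta(a)>0$ for every $a$. Differentiating the logarithm of the ratio in (1) in the direction of action $a$ gives
$$g(a)\le g(\pi)\Big(\frac{2\Delta(a)}{D}-1\Big),\qquad\text{with equality if }\pi(a)>0.\tag{2}$$
Equality holds on the support because both sides have the same $\pi$-average. It follows that
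$$D\le2\min_a\Delta(a),\qquad \psi(a)\le 2g(\pi)/D,\tag{3}$$
the first of which also appears in Kirschner et al. (2021). Dividing (2) by $\Delta(a)$ gives an exclusion rule:
$$\Delta(j)>\Delta(i)\ \text{ and }\ \psi(j)\le\psi(i)\quad\Longrightarrow\quad\pi(j)=0.\tag{4}$$

In the Bernoulli model, an arm played $n$ times has a Beta posterior whose parameters sum to $N_a=n+2b$. We denote its mean by $m_a$ and set $\sigma_a^2=m_a(1-m_a)/N_a$. Its variance lies between $\sigma_a^2/2$ and $\sigma_a^2$.

Let $v_{a|i}=\mathbb E_t(\vartheta_a\mid A^*=i)$, and let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. Then
$$g(a)=\sum_i\alpha_i\,\mathrm{kl}(v_{a|i},m_a).\tag{5}$$
We use the standard bounds
$$\frac{(x-y)^2}{2\max_s s(1-s)}\le \mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\tag{6}$$
where $s$ ranges between $x$ and $y$. The maximum is at most $1/4$, and also at most $1-\min(x,y)$.

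The next two propositions are proved in Appendices A and B.

**Proposition 1.** *Let $X$ have a Beta law with mean $m$ and parameters that are at least $1/2$ and sum to $N$. Put $\sigma^2=m(1-m)/N$ and $\kappa(x)=N\,\mathrm{kl}(m,x)$. Then, for $x\in(0,1)$:*

*(i) $\sigma\ge1/(2N)$ and $|x-m|\le\sigma(1+5\kappa(x))$.*

*(ii) $\mathbb E(|X-m|\mid E)\le10\sigma\log(e/\beta)$ for every event $E$ of probability $\beta>0$.*

*(iii) Both $\mathbb P(X\ge x)$ and $\mathbb P(X\le x)$ are at least $c\,e^{-\kappa(x)}/(1+\kappa(x))$.*

**Proposition 2.** *Every arm satisfies $g(a)\le200\,\alpha_a\log^2(e/\alpha_a)/N_a$.*

We also need two published results. First, for rewards in $[0,1]$ and any posterior, IDS satisfies (Russo and Van Roy, 2016, 2018)
$$D^2\le K g(\pi)/2.\tag{7}$$
Second, let $\hat\mu_n$ be the mean of the first $n$ terms of an i.i.d. Bernoulli$(\mu)$ sequence. For $x>0$ (Garivier, 2013),
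$$\mathbb P\Big(\max_{1\le n\le T}n\,\mathrm{kl}(\hat\mu_n,\mu)\ge x\Big)\le2e\lceil x\ell\rceil e^{-x}.\tag{8}$$

### 2.2 Proof of Theorem 1

Define the posterior mean reward of IDS, and a measure of its uncertainty, by
$$z_t=\sum_a\pi_t(a)m_{t,a},\qquad w_t^2=\sum_a\frac{\pi_t(a)}{N_{t,a}}.$$
The following proposition is the core of the argument. Its proof is in Appendix C.

**Proposition 3.** *Let $T\ge K\ge2$. In every round $t\le T$ and for every arm $j$,*
$$\mathbb E_t(\vartheta_j-z_t)_+\le C\ell\,w_t\sqrt{1-z_t}.$$

We generate the rewards in advance, as a table with one i.i.d. sequence for each arm, and decompose the regret as
$$R_T(\theta)=\mathbb E\sum_t(\theta^*-z_t)+\mathbb E\sum_t(m_{t,A_t}-\theta_{A_t}).\tag{9}$$

Consider the second sum. By Hoeffding's inequality, with probability at least $1-2T^{-2}$, every empirical mean of $n\le T$ rewards is within $\sqrt{2\ell/n}$ of its expectation. On this event each posterior mean is within $C\sqrt{\ell/(n+1)}$ of the truth. By Cauchy–Schwarz, the second term of (9) is at most $C\sqrt{KT\ell}$.

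For the first sum, fix an optimal arm $j$, and let $L$ be the maximum in (8) for its reward sequence. Suppose that $L\le2\ell$. Consider a round in which $\gamma:=\theta^*-z\ge1/T$, and put $x=z+\gamma/2$. Since $\gamma\le1-z$, we have $1-x\ge(1-z)/2\ge1/(2T)$.

Let arm $j$ have $n$ plays with empirical mean $\hat\mu$ (arbitrary if $n=0$). If $x\ge m_j$, then
$$x\ge m_j\ge\frac{n\min(\hat\mu,x)+b\cdot x+b\cdot0}{n+2b}.$$
The function $\mathrm{kl}(\cdot,x)$ is convex and decreases on $[0,x]$, and $x\le\theta^*$. Hence
$$N_j\,\mathrm{kl}(m_j,x)\le n\,\mathrm{kl}(\min(\hat\mu,x),x)+b\,\mathrm{kl}(0,x)\le L+b\log\frac1{1-x}.$$
Proposition 1(iii) now gives $\mathbb P_t(\vartheta_j\ge x)\ge c(1-z)^be^{-L}/\ell$. If $x<m_j$, the same bound follows by applying Proposition 1(iii) at $m_j$. Therefore
$$\mathbb E_t(\vartheta_j-z)_+\ \ge\ \frac{c\,\gamma(1-z)^be^{-L}}{\ell}\ \ge\ \frac{c\,\gamma^{b+1/2}\sqrt{1-z}\;e^{-L}}{\ell}.$$
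Put $q=2/(2b+1)\le1$. Comparing with Proposition 3 shows that, on $\{L\le2\ell\}$, every round satisfies
$$\theta^*-z_t\le\frac1T+\big(C\ell^2e^Lw_t\big)^q.\tag{10}$$

The variable $L$ is a function of the table. Given the table and the history, $A_t$ still has law $\pi_t$. Thus
$$\mathbb E\Big(\sum_tw_t^2\ \Big|\ \text{table}\Big)=\mathbb E\Big(\sum_t\frac1{N_{t,A_t}}\ \Big|\ \text{table}\Big)\le K(1+\ell).$$
By Jensen's inequality, the conditional expectation of $\sum_tw_t^q$ is at most $T\big(K(1+\ell)/T\big)^{q/2}$.

Finally, (8) gives $T\,\mathbb P(L>2\ell)\le C$ and
$$\mathbb E\big(e^{qL};\,L\le2\ell\big)\le1+\int_0^{2\ell}e^x\,\mathbb P(L>x)\,dx\le C\ell^3.$$
Summing (10) bounds the first term of (9) by $C\ell^6K^{q/2}T^{1-q/2}$. This also bounds the second term, because $K\le T$. Jeffreys' prior has $q=1$ and the uniform prior has $q=2/3$. $\square$

## 3 On the Impact of the Uniform Prior

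The exponent $2/3$ in Theorem 1 cannot be improved.

**Theorem 2.** *Fix $K\ge3$. For all sufficiently large $T$, IDS with the uniform prior satisfies*
$$\sup_{\theta\in[0,1]^K}R_T(\theta)\ge\frac{T^{2/3}}{25\log^{20}T}.$$

The intuition is as follows. Suppose that two arms with mean $1-\gamma$ have each been played $n$ times. Playing one of them again has posterior regret of order $\sqrt{\gamma/n}$ and yields information of order $1/n$, so $\psi$ is of order $(\gamma n)^{-1/2}$. An unplayed arm is optimal with posterior probability of order $\gamma$, and has $\psi$ of that order. IDS therefore spends about $\gamma^{-3}$ rounds trying to separate the two identical arms before it tries a third. Under Jeffreys' prior the unplayed arm has probability of order $\sqrt\gamma$, and the delay falls to $\gamma^{-2}$.

### 3.1 Proof of Theorem 2

Put $\gamma=T^{-1/3}\ell^{-20}$ and $n_0=\lceil1/\gamma\rceil$. First let every arm have mean $\mu=1-\gamma$. As the arms are identical, we may assign i.i.d. reward sequences to them in the order in which they are first played.

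Let $\mathcal G$ be the event that each of the first two sequences begins with $n_0$ successes and satisfies
$$\max_{1\le n\le T}n\,\mathrm{kl}(\hat\mu_n,\mu)\le2\log\ell.\tag{11}$$
By (8), condition (11) fails with probability $o(1)$, so $\mathbb P(\mathcal G)\to e^{-2}$.

The next two propositions are proved in Appendices D and E.

**Proposition 4.** *Under the uniform prior, if exactly one arm has been played and it has never failed, then IDS plays it again.*

**Proposition 5.** *For sufficiently large $T$, on $\mathcal G$, IDS plays at most two distinct arms in the first $T$ rounds.*

On $\mathcal G$, at least a third of the arms are never played. Hence, for large $T$, some fixed arm $j$ is never played with probability at least $\mathbb P(\mathcal G)/3\ge1/25$.

Now raise $\theta_j$ to $1$. The probability that $j$ is never played does not depend on $\theta_j$, and on that event every round costs $\gamma$. The regret at the new instance is therefore at least $\gamma T/25$. $\square$

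## 4 Worst-Case Regret in Partial Monitoring

We now turn to the games of Section 1.2. They include Gaussian multi-armed bandits, finite-armed linear bandits, and problems in which the optimal action gives no feedback.

**Theorem 3.** *For every globally observable game there is a constant $C$ such that, for all $T\ge2$, IDS satisfies*
$$\sup_{\|\theta\|\le1}R_T(\theta)\le C\,T^{2/3}(\log T)^{3d/2+2}.$$
*If the game is locally observable, then $T^{2/3}$ may be replaced by $\sqrt T$.*

These are the minimax rates in $T$, and the policy does not need to know the class of the game. Kirschner et al. (2020) obtain better dependence on $d$ for their modified algorithm.

### 4.1 Proof of Theorem 3

The posterior is $N(m_t,V_t^{-1})$, where $V_t=I+\sum_{s<t}M_{A_s}^\top M_{A_s}$. We need a bound on the information ratio, and a deviation bound in which the coefficient of $x$ in the exponent is exactly one. They are proved in Appendices F and G.

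**Proposition 6.** *In a globally observable game, $D_t^3\le C(1+\|m_t\|)\,g_t(\pi_t)$. In a locally observable game, $D_t^2\le Cg_t(\pi_t)$.*

**Proposition 7.** *Let $L=\max_{t\le T}\frac12\|m_t-\theta\|_{V_t}^2$. For any policy, $\|\theta\|\le1$ and $x\ge1$,*
$$\mathbb P(L\ge x)\le C\ell^dx^{d/2}e^{-x}.$$

Let $a^*$ be optimal under $\theta$, and put $\operatorname{gap}(a)=\langle x_{a^*}-x_a,\theta\rangle$. If this gap is positive, then $\langle x_{a^*}-x_a,\vartheta\rangle$ is Gaussian under the posterior, with mean within $\sqrt{2L}$ standard deviations of $\operatorname{gap}(a)$. The Gaussian tail lower bound gives
$$\Delta_t(a)\ \ge\ \mathbb E_t\langle x_{a^*}-x_a,\vartheta\rangle_+\ \ge\ \operatorname{gap}(a)\,\frac{c\,e^{-L}}{\sqrt{1+L}}.\tag{12}$$

By data processing, $g_t(a)\le\frac12\log\det(I+M_aV_t^{-1}M_a^\top)$, which is at most a constant $B$. On every path, therefore,
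$$\sum_tg_t(A_t)\le\tfrac12\log\det V_{T+1}\le C\ell.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}[g_s(\pi_s)/2-g_s(A_s)]/B\big)$ is a supermartingale. Hence $\sum_tg_t(\pi_t)\le C\ell$ with probability at least $1-1/T$.

Suppose that this holds and that $L\le2\ell$. Then $\|m_t\|\le1+\sqrt{2L}\le C\sqrt\ell$. Proposition 6 and Hölder's inequality give $\sum_tD_t\le CT^\beta\sqrt\ell$, where $\beta=2/3$ in general and $\beta=1/2$ in the locally observable case. Averaging (12) over $\pi_t$ and summing yields
$$R_T(\theta)\le CT^\beta\ell\;\mathbb E\big(e^L;\,L\le2\ell\big)+CT\big(\mathbb P(L>2\ell)+1/T\big).$$
By Proposition 7, the expectation is at most $C\ell^{3d/2+1}$ and the last term is bounded. $\square$

## 5 Conclusion

In the models considered here, IDS can attain near-minimax regret without confidence sets or added optimism. The prior matters, however: moving from Jeffreys' prior to the uniform prior changes the worst-case exponent from $1/2$ to $2/3$. This favours Jeffreys' prior as the default for binary rewards, particularly when failures are rare.

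We have not optimised the logarithmic factors. Under the uniform prior, the rate for $K=2$ and the sharp dependence on $K$ remain open. So does the correct dependence on $d$ in Theorem 3.

## A Proof of Proposition 1

Write $p=Nm$ and $p'=N(1-m)$ for the parameters.

(i) We have $(N\sigma)^2=pp'/(p+p')\ge1/4$. Let $y=|x-m|$ and $\kappa=\kappa(x)$. Between $m$ and $x$ we have $s(1-s)\le m(1-m)+y$, so (6) gives $y^2\le2\kappa(\sigma^2+y/N)$. Hence
$$y\le\sigma\sqrt{2\kappa}+2\kappa/N\le\sigma(1+5\kappa).$$

(ii) We first recall a tail bound of Dümbgen (1998). Write $X=G/(G+G')$ with independent Gamma variables of shapes $p$ and $p'$. For $x>m$ and $\lambda=(x-m)/(x(1-x))$,
$$\mathbb P(X\ge x)\le\mathbb E\,e^{\lambda((1-x)G-xG')}=\Big(\frac xm\Big)^{p}\Big(\frac{1-x}{1-m}\Big)^{p'}=e^{-\kappa(x)}.$$
The lower tail is symmetric, so $\mathbb P(\kappa(X)\ge s)\le2e^{-s}$. It follows that
$$\mathbb E(\kappa(X)\mid E)\le\int_0^\infty\min(1,2e^{-s}/\beta)\,ds=1+\log(2/\beta).$$
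Part (i) completes the proof.

(iii) For $y\ge1/2$, $\Gamma(y)$ is within constant factors of $y^{y-1/2}e^{-y}$. Also, $\kappa'(s)=N(s-m)/(s(1-s))$. The density of $X$ therefore satisfies, for $s\neq m$,
$$f(s)\ge\frac{cN\sigma e^{-\kappa(s)}}{s(1-s)}=\frac{c\,\sigma|\kappa'(s)|e^{-\kappa(s)}}{|s-m|}\ge\frac{c\,|\kappa'(s)|e^{-\kappa(s)}}{1+5\kappa(s)}.$$
Integrating from $x$ away from $m$ proves the bound for that tail. The other tail contains one of the two tails at $m$, and so has probability at least $c$. $\square$

## B Proof of Proposition 2

Let $\nu(a)=\sum_i\alpha_i(v_{a|i}-m_a)^2$. By (5) and (6), $g(a)\le\nu(a)/(N_a\sigma_a^2)$.

Put $U=\max_{i\ne a}\vartheta_i$, and define
$$\beta=\mathbb P_t(\vartheta_a>U\mid U),\qquad h=\mathbb E_t(\vartheta_a-m_a\mid U,\ \vartheta_a>U).$$
The variable $A^*$ is determined by $(\vartheta_i)_{i\ne a}$ and the indicator of $\{\vartheta_a>U\}$. Conditional on $(\vartheta_i)_{i\ne a}$, the mean of $\vartheta_a-m_a$ given this indicator is a centred two-valued variable that equals $h$ with probability $\beta$. Jensen's inequality gives
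$$\nu(a)\le\mathbb E_t\,\frac{\beta h^2}{1-\beta}.\tag{13}$$

If $\beta\le1/2$, Proposition 1(ii) bounds the integrand by $200\sigma_a^2\beta\log^2(e/\beta)$. If $\beta>1/2$, the same bound holds because the integrand is at most the variance of $\vartheta_a$. The function $\beta\log^2(e/\beta)$ is concave on $(0,1]$ and $\mathbb E_t\beta=\alpha_a$. Another application of Jensen's inequality gives the result. $\square$

## C Proof of Proposition 3

Write $\rho=\mathbb E_t(\vartheta_j-z)_+$ and $\omega=w\sqrt{1-z}$. Since $1\le N_a\le T+1$, Proposition 1(i) and Cauchy–Schwarz give
$$\frac1{4T}\le\sum_a\pi(a)\sigma_a\le\omega.\tag{14}$$
We also note that $\Delta(a)=D+z-m_a$, so (2) reads
$$g(a)\le g(\pi)\Big(1+\frac{2(z-m_a)}D\Big),\qquad\text{with equality if }\pi(a)>0.\tag{15}$$

**Step 1: reductions.** We have $\alpha\log^2(e/\alpha)\le C\sqrt\alpha$ on $(0,1]$. By Proposition 2, there is an absolute $c_1\in(0,1]$ such that $g(a)\ge T^{-3}$ implies $\alpha_a\ge c_1T^{-6}$.

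Call an event *substantial* if its posterior probability is at least $c_1T^{-7}$. By Proposition 1(ii), there is an absolute $C_0\ge2$ such that, for every substantial $E$ and every arm $a$,
$$\mathbb E_t(|\vartheta_a-m_a|\mid E)\le r_a:=C_0\ell\sigma_a.$$
Put $r=C_0\ell\omega\ge\sum_a\pi(a)r_a$ and $\eta=10r$.

If $\rho<16\eta$ there is nothing to prove, so assume $\rho\ge16\eta$. Then $\rho\ge4/T$ by (14). Writing $\vartheta_\pi=\sum_a\pi(a)\vartheta_a$, we have
$$D\ge\mathbb E_t(\vartheta_j-\vartheta_\pi)_+\ge\rho-\omega\ge\rho/2.$$
By (7) and $K\le T$, it follows that $g(\pi)\ge2T^{-3}$. Call arm $a$ *live* if $g(a)\ge g(\pi)/2$. Every live arm has $\alpha_a\ge c_1T^{-6}$, so the event $\{A^*=a\}$ is substantial.

**Step 2: a live arm concentrated near $z$.** By (15), every arm $a$ in the support of $\pi$ with $m_a\le z$ is live. For such an arm,
$$m_a+r_a\ge v_{a|a}\ge\sum_i\pi(i)v_{i|a}\ge z-r.$$
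Hence $\sum_a\pi(a)(z-m_a)_+\le2r$. As $z$ is the $\pi$-average of the $m_a$, we get $\sum_a\pi(a)|m_a-z|\le4r$. The $\pi$-average of
$$\frac{|m_a-z|+r_a}{5r}+\frac1{N_aw^2}$$
is therefore at most $2$. Fix an arm $a$ in the support for which this expression is at most $2$. Then $1/N_a\le2w^2$, $|m_a-z|+r_a\le\eta$, and
$$\mathbb E_t(|\vartheta_a-z|\mid E)\le\eta\quad\text{for every substantial }E.\tag{16}$$
In particular $a\ne j$, because $\rho>\eta$. Since $m_a-z\le\eta\le D/8$, (15) shows that $a$ is live. Proposition 2 then gives
$$g(\pi)\le2g(a)\le C\alpha_a\ell^2w^2.$$
It now suffices to prove
$$g(\pi)\ge\frac{\alpha_a\rho^2}{256(1-z)},\tag{17}$$
since $\alpha_a$ cancels when the two bounds are combined. We do so by bounding $g(j)$ from below.

**Step 3: the case $m_j\ge z+\rho/4$.** By (16), $v_{j|a}\le v_{a|a}\le z+\rho/8$. Using (15), (5) and (6) in turn,
$$g(\pi)\ge g(j)\ge\alpha_a\,\mathrm{kl}(z+\rho/8,\,m_j)\ge\frac{\alpha_a\rho^2}{128(1-z)}.$$

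**Step 4: the case $m_j<z+\rho/4$.** Put $v=v_{j|j}$. The law of $\vartheta_j$ given $A^*=j$ is its law given $\vartheta_j>\vartheta_a$, reweighted by a nondecreasing function. Thus $v\ge\mathbb E_t(\vartheta_j\mid\vartheta_j>\vartheta_a)$. Pointwise,
$$(\vartheta_j-z)\mathbf 1\{\vartheta_j>\vartheta_a\}\ge(\vartheta_j-z)_+-|\vartheta_a-z|.$$
Taking expectations and dividing by a probability gives
$$v-z\ge\rho-\eta\ge\rho/2.\tag{18}$$

Next we bound $\alpha_j$ from below. By (16) and Markov's inequality, $\mathbb P_t(A^*=a,\ \vartheta_a\le z+2\eta)\ge\alpha_a/2$. So with at least this probability, all arms other than $j$ lie below $z+2\eta$. By independence,
$$\mathbb E_t\big((\vartheta_j-z)_+;\,A^*=j\big)\ge\frac{\alpha_a}2\,\mathbb E_t\big(\vartheta_j-z;\ \vartheta_j>z+2\eta\big)\ge\frac{\alpha_a}{2}(\rho-2\eta)\ge\frac{\alpha_a\rho}4.$$
In particular $\alpha_j\ge\alpha_a\rho/4\ge c_1T^{-7}$, so $\{A^*=j\}$ is substantial. On that event $(z-\vartheta_j)_+\le|z-\vartheta_a|$. Hence, by (16) and (18),
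$$\mathbb E_t\big((\vartheta_j-z)_+\mid A^*=j\big)\le v-z+\eta\le2(v-z).$$
The last two displays give
$$\alpha_j(v-z)\ge\alpha_a\rho/8.\tag{19}$$

We claim that
$$\frac{v-m_j}{1-m_j}\ge\frac{v-z}{2(1-z)}.$$
If $m_j\le z$, this holds because $(v-x)/(1-x)$ is nonincreasing in $x$. If $m_j>z$, it holds because $m_j-z<\rho/4\le(v-z)/2$. Combining the claim with (5), (6) and (19),
$$g(j)\ge\frac{\alpha_j(v-m_j)^2}{2(1-m_j)}\ge\frac{\alpha_a\rho\,(v-m_j)}{32(1-z)}.$$

On the other hand, $v-m_j\ge\max(\rho/4,\ z-m_j)$ and $D\ge\rho/2$. So (15) gives $g(j)\le8g(\pi)(v-m_j)/\rho$. The two bounds on $g(j)$ imply (17). $\square$

## D Proof of Proposition 4

We first bound the information gain of an unplayed arm $j$ under the uniform prior. Expanding in a power series,
$$\mathrm{kl}(x,1/2)=\sum_{n\ge1}\frac{(2x-1)^{2n}}{2n(2n-1)}\le(2x-1)^2\log2\le3(x-1/2)^2.$$
For this arm, (13) has $\beta=1-U$ and $h=U/2$. Therefore
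$$g(j)\le3\nu(j)\le\tfrac34\,\mathbb E_t\big(U(1-U)\big)\le\tfrac34\alpha_j.\tag{20}$$

In the state described by the proposition, each arm $a$ has posterior Beta$(u_a,1)$. The played arm $i$ has $u_i\ge2$, and every other arm $j$ has $u_j=1$. Put $s=\sum_au_a$.

The maximum of the $\vartheta_a$ is Beta$(s,1)$ and is independent of $A^*$, and $\alpha_a=u_a/s$. Given the maximum and that another arm attains it, $\vartheta_a$ is the maximum multiplied by a Beta$(u_a,1)$ variable. Thus $\mathbb E_t(\vartheta_a\mid A^*)$ takes two values, and $v_{a|a}-m_a=\Delta(a)$. It follows that
$$\Delta(a)=\frac{s-u_a}{(s+1)(u_a+1)},\qquad\nu(a)=\frac{\alpha_a}{1-\alpha_a}\Delta(a)^2=\frac{m_a\Delta(a)}{s+1}.$$

Let $Q=\Delta(j)/\Delta(i)$, so that $Q\ge(u_i+1)/2\ge3/2$. We have $g(i)\ge2\nu(i)$ by (6), while $m_j=1/2$ and $m_i\ge2/3$. With (20), this gives $g(j)/g(i)\le9Q/8$.

If $\pi(j)>0$, then (2) and $D\ge\Delta(i)$ give
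$$\frac{g(j)}{g(i)}\ge\frac{2\Delta(j)-D}{2\Delta(i)-D}\ge2Q-1,$$
where the denominator is positive because $g(i)>0$. This forces $Q\le8/7$, a contradiction. $\square$

## E Proof of Proposition 5

Work on $\mathcal G$, in a round $t\le T$ before which exactly two arms have been played. Let $j$ be an unplayed arm. By (4), it suffices to find a played arm $i$ with $m_i>1/2$ and $\psi(i)\ge\psi(j)$. All $o(\cdot)$ terms below are uniform over such rounds and histories.

If a played arm has $n\ge n_0$ plays, then (6) and (11) give $1-\hat\mu_n\le2\gamma+4(\log\ell)/n$. Its posterior mean $m$ therefore satisfies
$$1-m\le1-\hat\mu_n+1/n\le(3+4\log\ell)\gamma=o(\ell\gamma).\tag{21}$$
By Proposition 4, this applies to the arm that was played first. Hence $\Delta(j)\ge1/2-o(1)$, and (20) gives
$$\psi(j)\le(3/2+o(1))\,\alpha_j,\qquad\alpha_j\le\ell\gamma.\tag{22}$$
The second bound holds because a uniform variable exceeds an independent variable in $[0,1]$ of mean $m$ with probability $1-m$.

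We also use the fact that a Beta variable $X$ with second parameter at least one satisfies
$$\mathbb E(1-X)^2\le2(1-\mathbb EX)^2.\tag{23}$$

**Case 1: a played arm $i$ has $1-m_i>\ell\gamma$.** By (21), it is the second arm and has fewer than $n_0$ plays. Its posterior is thus Beta$(u,1)$ with $u\ge2$, and $m_i\ge2/3$.

Let $H$ be the distribution function of $\max_{a\ne i,j}\vartheta_a$. Then
$$\alpha_i=u\int_0^1x^uH(x)\,dx=u\alpha_j,$$
and the density of $\vartheta_i$ given $A^*=i$ is proportional to $x^uH(x)$. This is a nondecreasing function multiplied by the distribution function $F$ of the first arm $i'$. Hence, by (23) and (21),
$$1-v_{i|i}\le\frac{\int_0^1(1-x)F(x)\,dx}{\int_0^1F(x)\,dx}=\frac{\mathbb E_t(1-\vartheta_{i'})^2}{2(1-m_{i'})}\le1-m_{i'}=o(1-m_i).$$

Let $\phi(x)=x\log x-x+1\ge0$, so that $\phi(x)\to1$ as $x\to0$. We have the identity
$$\mathrm{kl}(v,m)=m\,\phi\Big(\frac vm\Big)+(1-m)\,\phi\Big(\frac{1-v}{1-m}\Big).$$
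With (5), it gives $g(i)\ge(1-o(1))\alpha_i(1-m_i)$. As $\Delta(i)\le1-m_i$, we obtain $\psi(i)\ge(2-o(1))\alpha_j$. By (22), this exceeds $\psi(j)$.

**Case 2: both played arms have $1-m\le\ell\gamma$.** Consider either arm, with $n$ plays. Since $\hat\mu_n$ maximises the likelihood,
$$N\,\mathrm{kl}(m,\mu)\le n\,\mathrm{kl}(\hat\mu_n,\mu)+\log\frac{m(1-m)}{\mu\gamma}\le\log(2\ell^3).$$
For large $T$, Proposition 1 shows that each played arm $a$ has $|m_a-\mu|=o(\ell\sigma_a)$ and posterior mass at least $\ell^{-4}$ on each side of $\mu$.

A log-concave density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007). The posterior density of $\vartheta_a$ is therefore at most $\sqrt2/\sigma_a$, and
$$\min\big\{\mathbb E_t(\vartheta_a-\mu)_+,\ \mathbb E_t(\mu-\vartheta_a)_+\big\}\ge\int_0^\infty\Big(\ell^{-4}-\frac{\sqrt2\,y}{\sigma_a}\Big)_+dy\ge\frac{\ell^{-8}\sigma_a}3.$$
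Call the played arms $i,i'$ and let $\sigma=\max(\sigma_i,\sigma_{i'})$. By independence, $\mathbb E_t(\vartheta_i-\vartheta_{i'})_+\ge\ell^{-12}\sigma/3$ under either labelling.

Choose the labelling with $m_i\le m_{i'}$, and let $E=\{\vartheta_i>\vartheta_{i'}\}$. Then
$$\operatorname{Cov}_t(\vartheta_i,\mathbf 1_E)+\operatorname{Cov}_t(\vartheta_{i'},\mathbf 1_{E^c})=\operatorname{Cov}_t(\vartheta_i-\vartheta_{i'},\mathbf 1_E)\ge\mathbb E_t(\vartheta_i-\vartheta_{i'})_+.$$
After relabelling if necessary, $\operatorname{Cov}_t(\vartheta_i,\mathbf 1\{\vartheta_i>\vartheta_{i'}\})\ge\ell^{-12}\sigma/6$.

The events $\{\vartheta_i>\vartheta_{i'}\}$ and $\{A^*=i\}$ differ only when an unplayed arm is optimal. By (22), this has probability at most $K\ell\gamma$. Cauchy–Schwarz then gives
$$\alpha_i(v_{i|i}-m_i)=\operatorname{Cov}_t(\vartheta_i,\mathbf 1\{A^*=i\})\ge\frac{\ell^{-12}\sigma}6-\sigma\sqrt{K\ell\gamma}\ge\frac{\ell^{-12}\sigma}7.$$
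By (5), (6) and $\alpha_i\le1$,
$$g(i)\ge\frac{\alpha_i(v_{i|i}-m_i)^2}{2(1-m_i)}\ge\frac{\sigma^2}{98\,\ell^{25}\gamma}.\tag{24}$$

We next bound $\sigma$ from below. If $|m_i-\mu|\le\gamma/2$, then $\sigma_i^2\ge\gamma/(8T)$. Otherwise $\sigma_i\ge\gamma/\ell$. In either case, for large $T$,
$$\sigma\ge\tfrac13\sqrt{\gamma/T}=\tfrac13\gamma^2\ell^{30}.$$
By (23), each unplayed arm has $\mathbb E_t(\vartheta_j-\vartheta_i)_+=\frac12\mathbb E_t(1-\vartheta_i)^2\le(\ell\gamma)^2$. Therefore
$$\Delta(i)\le|m_i-m_{i'}|+2\sigma+K(\ell\gamma)^2\le\ell\sigma.$$
With (24), this gives
$$\psi(i)\ge\frac{\sigma}{98\,\ell^{26}\gamma}\ge\frac{\ell^4\gamma}{294}.$$
By (22), $\psi(j)\le2\ell\gamma$, which is smaller for large $T$. $\square$

## F Proof of Proposition 6

Let $\hat a$ maximise $\langle x_a,m\rangle$. Put $\delta=\Delta(\hat a)$ and $h_a=\langle x_{\hat a}-x_a,m\rangle\ge0$, so that $\Delta(a)=\delta+h_a$. For each $i$ with $\alpha_i>0$, define
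$$u_i=\mathbb E_t(\vartheta\mid A^*=i)-m,\qquad y_i=\langle x_i-x_{\hat a},u_i\rangle.$$
Since $\delta=\sum_i\alpha_i(y_i-h_i)$, we have
$$S:=\sum_i\alpha_iy_i=\sum_i\alpha_i\Delta(i)\ge\delta.\tag{25}$$

The predictive law of the feedback from action $a$ is Gaussian with covariance at most $(1+\|M_a\|^2)I$. The Donsker–Varadhan inequality, applied with linear test functions, gives
$$g(a)\ge c\sum_i\alpha_i\|M_au_i\|^2.\tag{26}$$
If $P$ is observable and contains $i$ and $\hat a$, then
$$y_i^2\le C\sum_{a\in P}\|M_au_i\|^2.\tag{27}$$
The constant is uniform because there are finitely many choices of $(P,i,\hat a)$.

**Globally observable games.** Taking $P=[K]$ gives $\delta^2\le\sum_i\alpha_iy_i^2\le C\sum_ag(a)$. In particular some action has positive information gain, so the minimum in (1) is finite. By (3),
$$D^2\le4\delta^2\le C\max_a\Delta(a)\,\frac{g(\pi)}D.$$
Finally, $\max_a\Delta(a)\le C\,\mathbb E_t\|\vartheta\|\le C(1+\|m\|)$.

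**Locally observable games.** Fix $i$ and consider the cone
$$\big\{\theta':\ \langle x_a-x_{\hat a},\theta'\rangle\le0\text{ for all }a,\ \ \langle x_{\hat a}-x_i,\theta'\rangle\le0\big\}.$$
It contains the origin, and $m$ violates at most the last constraint, by $h_i$. The distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation (Hoffman, 1952). So the cone contains some $\theta'$ with $\|m-\theta'\|\le Ch_i$.

The set $P$ of actions optimal under $\theta'$ is observable and contains $i$ and $\hat a$. Every $a\in P$ has $h_a=\langle x_{\hat a}-x_a,m-\theta'\rangle\le Ch_i$, and hence $\Delta(a)\le C\Delta(i)$. By (27),
$$\frac{y_i^2}{\Delta(i)}\le C\sum_{a=1}^K\frac{\|M_au_i\|^2}{\Delta(a)}.$$
Cauchy–Schwarz in (25) gives $S^2\le S\sum_i\alpha_iy_i^2/\Delta(i)$. With (26), this yields $\delta\le S\le C\sum_a\psi(a)$. By (3), $D\le Cg(\pi)/D$. $\square$

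## G Proof of Proposition 7

We combine the method of mixtures (see Abbasi-Yadkori et al., 2011) with a union bound over a grid, in the spirit of Lattimore and Szepesvári (2017).

Let $f_1,\dots,f_J$ list the standard basis vectors and the rows of all the $M_a$. For $t\le T$ we have $V_t=\sum_in_if_if_i^\top$, with integers $0\le n_i\le T$. By the Cauchy–Binet formula,
$$\det V_t=\sum_{|\mathcal I|=d}\det\Big(\sum_{i\in\mathcal I}n_if_if_i^\top\Big).$$
Take the largest term and round its coefficients down to powers of two. This gives a positive definite $W\preceq V_t$ with $\det V_t\le C\det W$. The matrix $W$ belongs to a deterministic family $\mathcal W$ of at most $C\ell^d$ positive definite matrices.

Put $y_t=V_t(m_t-\theta)=\sum_{s<t}M_{A_s}^\top\xi_s-\theta$. For each $\lambda\in\mathbb R^d$, the process
$$\exp\big(\langle\lambda,y_t\rangle-\tfrac12\|\lambda\|_{V_t}^2\big)$$
is a martingale with initial value at most $e^{\|\theta\|^2/2}\le e^{1/2}$. For $W\in\mathcal W$, averaging over $\lambda\sim N(0,xW^{-1})$ gives the martingale
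$$Z_t^W=\sqrt{\frac{\det(W/x)}{\det(V_t+W/x)}}\;\exp\Big(\tfrac12\|y_t\|^2_{(V_t+W/x)^{-1}}\Big).$$

If $L\ge x$, then $\frac12\|y_t\|^2_{V_t^{-1}}\ge x$ for some $t\le T$. The matrix $W$ associated with that round satisfies $V_t+W/x\preceq(1+1/x)V_t$, and so
$$Z_t^W\ge c\,x^{-d/2}\exp\Big(\frac{x}{1+1/x}\Big)\ge c\,x^{-d/2}e^{x-1}.$$
Ville's maximal inequality and a union bound over $\mathcal W$ complete the proof. $\square$
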